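# Strategyproof Regression at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression when labels are reported by agents who want the learned function to fit their own point. We show that, for bounded hypothesis sets, exact incentive compatibility is compatible with optimal statistical rates. Our mechanism minimizes the empirical $\ell_1$ loss over mixtures of hypotheses and charges each hypothesis a price, obtained from an optimal transport problem that does not involve the labels. It is deterministic, group strategyproof, and makes no payments. For any $M$ hypotheses, it satisfies an oracle inequality with leading constant one and remainder $O((\log M)/n)$. Under symmetric noise with mass near zero, it attains the metric entropy rate in squared error for every bounded class, convex or not. This is the Gaussian minimax rate under the usual richness condition. We also prove that the unpriced mechanism can be polynomially worse, and that the dependence of our estimation term on the range is necessary up to a logarithm.

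## 1 Introduction

Training labels often come from people with a stake in the result. A store manager who reports demand, for instance, may exaggerate it to pull a forecast toward the figure she believes. A learning algorithm is *strategyproof* if such manipulation never helps. How much statistical accuracy must a learner give up for this guarantee?

Dekel, Fischer and Procaccia (2010) showed that empirical $\ell_1$ minimization over a convex class is group strategyproof, and bounded its excess risk by uniform convergence. Such bounds are of order $n^{-1/2}$ at best. Chen, Podimata, Procaccia and Shah (2018) asked how efficient strategyproof regression can be, both for arbitrary labels and for data drawn from a distribution. For arbitrary labels the cost is now known to be large: with $d$ parameters, the best deterministic approximation ratio for the squared loss is $d+1$ (Huang et al., 2026). To our knowledge, the statistical question has remained open for general hypothesis sets.

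The difficulty is that the known incentive guarantees for general classes rest on convexity. Risk minimization over a convex class can be far from minimax optimal, and replacing a non-convex class by its convex hull can ruin its rate. The standard remedies, such as selection from a net, exponential weights and $Q$-aggregation, are in general manipulable.

This paper shows that a *linear* penalty on the mixture weights suffices. We price the hypotheses so that, against pure random signs, each one is the best choice with at least a prescribed probability. We then prove that a hypothesis with even a small chance of being best is typically close to best among all mixtures (Section 3).

From this we derive oracle inequalities for the absolute and squared losses, minimax and adaptive rates, and two negative results (Section 4). Applications to smooth and sparse regression follow in Section 5.

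**Previous work.** Strategyproof estimators have been studied for lines by Perote and Perote-Peña (2004) and for a univariate mean by Caragiannis, Procaccia and Shah (2016). Chen et al. (2018) showed that convex regularization preserves the incentive guarantee of Dekel et al. (2010). Our contribution is the choice of regularizer and its analysis.

Without incentives, minimax rates are governed by metric entropy (Yang and Barron, 1999), and risk minimization can miss them (Birgé and Massart, 1993; Chatterjee, 2014). The optimal aggregation rate is $(\log M)/n$ (Tsybakov, 2003). It is attained by the star algorithm (Audibert, 2007) and by $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014). It is not attained by risk minimization over the convex hull (Lecué and Mendelson, 2009).

Our prices are dual variables of semi-discrete optimal transport (Aurenhammer, Hoffmann and Aronov, 1998). Our exponential inequality is of the type introduced by Maurey (1991) and developed by Samson (2007). Kur, Putterman and Rakhlin (2023) use concentration around an exponentially unlikely event to bound the variance of least squares. We also use offset symmetrization (Liang, Rakhlin and Sridharan, 2015) and the contraction principle (Ledoux and Talagrand, 1991). We prove the versions that we need.

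## 2 Preliminaries

**Strategic regression.** Each agent $i\in[n]$ has a public feature $x_i$ and a private label $y_i\in\mathbb R$. A mechanism maps the reported labels to a function $\hat f$. Agent $i$ has a *single-peaked* preference over $\hat f(x_i)$: she is strictly worse off as it moves away from $y_i$ on either side.

A mechanism is *group strategyproof* if, whatever the preferences and the other reports, no coalition can misreport so that all its members weakly gain and one strictly gains. It is *strategyproof* if this holds for coalitions of size one.

As in Dekel et al. (2010), the output must lie in a prescribed convex class, since otherwise a mechanism could simply memorize the reports. Ours will lie in the convex hull of the hypothesis set, and so in the set itself when it is convex.

**Statistical model.** The pairs $(X_i,Y_i)$ are independent and $X_i$ has law $P_i$. Unless stated otherwise, the learner knows the $P_i$. Define
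$$\|f\|^2=\frac1n\sum_{i=1}^n\mathbb E f(X_i)^2,\qquad \mathcal E(f)=\frac1n\sum_{i=1}^n\mathbb E\big[|f(X_i)-Y_i|-|Y_i|\big].$$
The case $P_i=\delta_{x_i}$ is fixed design, where only the public features are needed. The case $P_i=P$ is random design. All hypotheses are measurable and take values in $[-B,B]$.

We say that the noise is *$(s,\kappa)$-symmetric* if $Y_i=\mu(X_i)+\xi_i$ with $|\mu|\le B$, the law of $\xi_i$ given $X_i$ is symmetric, and
$$t/s\;\le\;\mathbb P(|\xi_i|\le t\mid X_i)\;\le\;\kappa t/s\qquad\text{for } 0\le t\le 2B.$$
No moments are required, and the noise may depend on the feature. Gaussian noise of variance $\sigma^2$ qualifies with $s=\frac32\max\{\sigma,2B\}$ and $\kappa=s/\sigma$.

**Entropy.** For a totally bounded class $\mathcal H$, let $N(\mathcal H,\epsilon)$ be the least size of an $\epsilon$-net contained in $\mathcal H$, and let
$$r_n(\mathcal H)=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\log N(\mathcal H,\epsilon)}n\Big\}.$$
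Following Yang and Barron (1999), call $\mathcal H$ *rich* if, for some $a>1$ and all small $\epsilon$,
$$\log N(\mathcal H,\epsilon/a)\ge2\log N(\mathcal H,\epsilon)>0.$$
Every class with entropy of order $\epsilon^{-q}$, $q>0$, is rich.

## 3 General theorems for priced risk minimization

Fix hypotheses $f_1,\dots,f_M$ and a probability vector $\pi$ with positive entries. Let $\Delta$ be the simplex in $\mathbb R^M$, with vertices $e_j$, and write $f_\rho=\sum_j\rho_jf_j$. With independent uniform signs $\zeta_i$, set
$$Z_j=\sum_{i=1}^n\zeta_if_j(X_i),\qquad J(c)=\mathbb E\max_j\,(Z_j-c_j)+\langle\pi,c\rangle .$$

**Theorem 1 (Prices).** *The convex function $J$ has a minimizer $c\in\mathbb R^M$. Every minimizer satisfies*
$$\mathbb P\Big(Z_j-c_j=\max_k\,(Z_k-c_k)\Big)\ge\pi_j\qquad\text{for all } j.$$

Let $c$ be the minimizer of least norm. It depends on neither the labels nor the noise law.

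**Definition 2.** The *priced mechanism* returns $\hat f=f_{\hat\rho}$, where $\hat\rho$ is the solution of least Euclidean norm of
$$\min_{\rho\in\Delta}\ \sum_{i=1}^n|f_\rho(x_i)-y_i|+8\langle c,\rho\rangle. \tag{1}$$

The following is a version of Theorem 1 of Chen et al. (2018).

**Theorem 3 (Incentives).** *The priced mechanism is group strategyproof. This remains true for any price vector that does not depend on the reports.*

The next theorem is our main tool.

**Theorem 4 (Priced deviation bound).** *Fix $j\in[M]$ and $0<\theta\le1/B$, and put $h_\rho=f_\rho-f_j$ and $b_\rho=\langle c,\rho\rangle-c_j$. Let $\psi(t,x,y)$ be measurable and $3$-Lipschitz in $t$, with $\psi(0,x,y)=0$. Write $\psi_i(\rho)=\psi(h_\rho(X_i),X_i,Y_i)$ and*
$$U=\sup_{\rho\in\Delta}\Big\{\sum_{i=1}^n\big(\mathbb E\psi_i(\rho)-\psi_i(\rho)\big)-8b_\rho-\theta n\|h_\rho\|^2\Big\}.$$
*Then $\mathbb E\exp(\theta U/384)\le1/\pi_j$.*

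The supremum runs over the whole convex hull, yet the only complexity term is $\log(1/\pi_j)$. Theorems 1, 3 and 4 are proved in Appendix A.

Approximate prices suffice. If $J(c)\le\min J+B\min_j\pi_j/2$, then Theorem 4 holds with $3/\pi_j$ in place of $1/\pi_j$. The stochastic subgradient method finds such prices with high probability from unlabeled samples, in time polynomial in $n$ and $1/\min_j\pi_j$. Problem (1) is a linear program.

## 4 Guarantees for strategyproof regression

Upper bounds are proved in Appendix B and negative results in Appendix C.

### 4.1 Absolute loss

Our first guarantee needs neither symmetry nor a well-specified model.

**Theorem 5.** *Assume that, given $X_i$, each $Y_i$ has density at least $p>0$ on $[-B,B]$. Then, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le\min_j\Big\{\mathcal E(f_j)+\frac{768}{pn}\log\frac1{\pi_j\delta}\Big\}.$$
*The bound also holds in expectation with $\delta$ replaced by $1$.*

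With a uniform prior, the remainder is of order $(\log M)/n$, however the hypotheses are correlated.

### 4.2 Squared loss

**Theorem 6.** *Assume that the noise is $(s,\kappa)$-symmetric. Then, with probability at least $1-\delta$,*
$$\|\hat f-\mu\|^2\le\min_j\Big\{(2\kappa+1)\|f_j-\mu\|^2+\frac{12288\,s^2}{n}\log\frac1{\pi_j\delta}\Big\}.$$
*The bound also holds in expectation with $\delta$ replaced by $1$.*

We have not optimized the constants. For Gaussian noise, $s^2$ is of order $\sigma^2+B^2$, whereas unrestricted estimators need only $\sigma^2$ in fixed design. The next result shows that incentives force the term $B^2$, up to a factor $\log(3B/\sigma)$.

**Theorem 7.** *Let $B\ge2\sigma$ and $k\ge1$. Consider a fixed design of $n=\lceil3kB^2/\sigma^2\rceil$ distinct points with $\mathcal N(0,\sigma^2)$ noise. Let $\mathcal F$ consist of the $\{0,B\}$-valued functions on these points with at most $k$ non-zero values. Every strategyproof mechanism, even with unrestricted outputs, satisfies*
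$$\max_{\mu\in\mathcal F}\mathbb E\|\hat f-\mu\|^2\ge\frac{B^2\log|\mathcal F|}{16\,n\log(3B/\sigma)}.$$

### 4.3 Minimax rates

Applying Theorem 6 to a union of nets gives an adaptive guarantee.

**Corollary 8.** *Let $\mathcal H_1,\dots,\mathcal H_m$ be totally bounded classes. There is a group strategyproof mechanism with outputs in the convex hull of their union such that, under $(s,\kappa)$-symmetric noise,*
$$\mathbb E\|\hat f-\mu\|^2\le C\min_k\Big\{\inf_{f\in\mathcal H_k}\|f-\mu\|^2+r_n(\mathcal H_k)+\frac{\log(k+1)}n\Big\}.$$
*The constant $C$ depends only on $s$ and $\kappa$, and the mechanism depends on neither.*

This matches the lower bound for unrestricted estimators.

**Theorem 9.** *Consider a random design, $\mathcal N(0,\sigma^2)$ noise, and a rich class $\mathcal H$. For all large $n$, there is a group strategyproof mechanism with outputs in $\operatorname{conv}(\mathcal H)$ such that*
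$$\sup_{\mu\in\mathcal H}\mathbb E\|\hat f-\mu\|^2\le C\,\inf_{\tilde f}\sup_{\mu\in\mathcal H}\mathbb E\|\tilde f-\mu\|^2 .$$
*The infimum is over all estimators, and $C$ depends only on $B$, $\sigma$ and the richness constant $a$.*

For convex classes with uniform nets, the feature distribution need not be known. Let $r_n^\infty$ be defined like $r_n$, using nets in the supremum norm.

**Corollary 10.** *Let $\mathcal H$ be convex and totally bounded in the supremum norm. A single group strategyproof mechanism with outputs in $\mathcal H$ satisfies*
$$\mathbb E\|\hat f-\mu\|^2\le C(s,\kappa)\big(r_n^\infty(\mathcal H)+1/n\big)$$
*for every random design, every $\mu\in\mathcal H$ and every $(s,\kappa)$-symmetric noise.*

In contrast, the mechanism of Dekel et al. (2010) can miss the entropy rate by a polynomial factor.

**Theorem 11.** *For all large $n$, there are a fixed design and a convex class $\mathcal H\ni0$, bounded by $1$, with $r_n(\mathcal H)=O((\log n)/n)$ and the following property. When $\mu=0$ and the noise is standard Gaussian, every empirical $\ell_1$ minimizer over $\mathcal H$ has $\mathbb E\|\hat f-\mu\|^2=\Omega(n^{-1/2})$.*

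## 5 Applications to smooth and sparse regression

**Smooth regression.** A ball of $\alpha$-Hölder functions on $[0,1]^d$ is convex and has supremum-norm entropy of order $\epsilon^{-d/\alpha}$. Corollary 10 gives a proper, group strategyproof learner with the classical rate $n^{-2\alpha/(2\alpha+d)}$. This holds for every $\alpha>0$ and every feature distribution.

**Sparse regression.** Let the features lie in $[-1,1]^d$. Let $\mathcal H_k$ be the non-convex class of linear functions whose coefficient vector has $\ell_1$ norm at most $1$ and at most $k$ non-zero entries. Then $N(\mathcal H_k,\epsilon)\le\binom dk(3/\epsilon)^k$ for $\epsilon\le1$. Corollary 8 gives one group strategyproof mechanism that returns a linear function and satisfies
$$\mathbb E\|\hat f-\mu\|^2\le C\,\frac{k\log(edn/k)}n\qquad\text{for all } k \text{ and all }\mu\in\mathcal H_k.$$
No restricted eigenvalue condition is needed. The prices induce a convex penalty on the coefficients that need not be separable, so the $n^{-1/2}$ lower bound of Zhang, Wainwright and Jordan (2017) for separable penalties does not apply. The nets are exponentially large, and we make no claim of computational efficiency here.

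## 6 Conclusion

For bounded classes at a fixed noise level, group strategyproofness costs only a constant factor in the aggregation rate and in the minimax rate of every rich class. Two refinements remain open. For classes that are not rich, such as parametric ones, $r_n$ can exceed the minimax risk, and a bound in terms of local entropy would be sharper. Also, outside Corollary 10, our random design guarantees need the feature distribution or unlabeled samples from it.

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- I. Caragiannis, A. D. Procaccia and N. Shah. Truthful univariate estimators. *ICML*, 2016.
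- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.
- D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 2012.
- O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *J. Comput. System Sci.*, 2010.
- Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
- G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.
- G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probab. Theory Related Fields*, 2009.
- G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.*, 2014.
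- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- A. Mao, M. Mohri and Y. Zhong. H-consistency guarantees for regression. *ICML*, 2024.
- B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
- J. Perote and J. Perote-Peña. Strategy-proof estimators for simple regression. *Math. Social Sci.*, 2004.
- P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 2007.
- I. Steinwart. How to compare different loss functions and their risks. *Constr. Approx.*, 2007.
- A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
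- Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

## Appendix A. Proofs of the general theorems

### A.1 Proof of Theorem 1

The function $J$ is continuous, and it is unchanged when a constant is added to all prices. If $\min_jc_j=0$, then $J(c)\ge\langle\pi,c\rangle$, because each $Z_j$ has mean zero. Since $\pi$ is positive, a minimizer exists.

Let $G_j=\max_k(Z_k-c_k)-(Z_j-c_j)\ge0$. Lowering $c_j$ by $t>0$ raises the maximum by $(t-G_j)_+$. Hence
$$J(c-te_j)-J(c)\le t\big(\mathbb P(G_j\le t)-\pi_j\big). \tag{2}$$
At a minimizer the left side is non-negative. Letting $t\downarrow0$ gives $\mathbb P(G_j=0)\ge\pi_j$. ∎

For the approximate prices of Section 3, inequality (2) with $t=B$ gives $\mathbb P(G_j\le B)\ge\pi_j/2$. Moreover, $|Z_j-Z_k|\le2nB$, so Theorem 1 places a minimizer in $[0,2nB]^M$. The stochastic subgradients $\pi-e_j$ have norm at most $\sqrt2$, which gives the stated running time.

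### A.2 Proof of Theorem 3

Let a coalition change the reports from $y$, in which its members are truthful, to $y'$. Let $\rho$ and $\rho'$ be the two solutions, and put $v_i=f_\rho(x_i)$ and $v_i'=f_{\rho'}(x_i)$. Suppose that every member weakly gains. We show that $\rho'=\rho$.

Let $\Phi_y(t)$ and $\Phi_{y'}(t)$ be the two objectives at $\rho+t(\rho'-\rho)$, for $t\in[0,1]$. Both are convex and piecewise linear.

For each member, either $v_i'=v_i$ or $(v_i'-v_i)(y_i-v_i)>0$. Her term in $\Phi_y$ therefore has right derivative $-|v_i'-v_i|$ at $0$, which is the least possible for any report. All other terms agree, so
$$\Phi_{y'}'(0+)\ge\Phi_y'(0+)\ge0.$$
Thus $\Phi_{y'}$ is non-decreasing. It is also minimal at $1$, so it is constant. Both derivatives then vanish, and $\Phi_y$ is constant near $0$.

Since $\rho$ is optimal for $y'$, the tie-breaking rule gives $\|\rho'\|_2\le\|\rho\|_2$. If $\rho'\neq\rho$, the points of the segment with small $t>0$ are optimal for $y$ and have smaller norm than $\rho$. This is a contradiction. ∎

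### A.3 Two lemmas

**Lemma 12.** *Let $W_1,\dots,W_n$ be independent, let $T$ be finite, and let $b\in\mathbb R^T$. For $t\in T$, let the functions $g_{t,i}$ satisfy $|g_{t,i}|\le\frac12$ and $\mathbb Eg_{t,i}(W_i)=0$. Put*
$$S_t=\sum_ig_{t,i}(W_i),\qquad Q_t=3\sum_i\big(g_{t,i}(W_i)^2+\mathbb Eg_{t,i}(W_i)^2\big).$$
*Then*
$$\mathbb E\,e^{\max_t(S_t-Q_t-b_t)}\cdot\mathbb E\,e^{-\max_t(S_t-b_t)}\le1 .$$

*Proof.* We use induction on $n$, for all $b$ at once. For $n=0$ the product equals $1$.

For the inductive step, write $W=W_n$ and $g(w)=(g_{t,n}(w))_{t\in T}$. Let $q(w)=3\,\mathbb E(g(w)-g(W))^2$, taken coordinatewise. Since $g(W)$ is centered, $q(W)$ is the last summand of $Q$. With $S'$ and $Q'$ denoting the sums over $i<n$, define
$$\Gamma(z)=\log\mathbb E\,e^{\max_t(S_t'-Q_t'-b_t+z_t)},\qquad z\in\mathbb R^T.$$
This function is convex and non-decreasing, and $\Gamma(z+\lambda\mathbf 1)=\Gamma(z)+\lambda$. Hence it is $1$-Lipschitz in the supremum norm, and its subgradients are probability vectors.

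Let $u(w)=\Gamma(g(w))$ and $v(w)=\Gamma(g(w)-q(w))$. Note that $|u(w)-u(w')|\le1$. The first factor in the lemma equals $\mathbb Ee^{v(W)}$. By the inductive hypothesis with offset $b-g(w)$, the second factor is at most $\mathbb Ee^{-u(W)}$.

Fix $w$ and a subgradient $\nu$ of $\Gamma$ at $g(w)-q(w)$. Put
$$\bar q=\langle\nu,q(w)\rangle,\qquad D(w')=\langle\nu,g(w)-g(w')\rangle .$$
Then $|D|\le1$, and $\bar q\ge3\,\mathbb ED(W)^2$ by Jensen's inequality. The subgradient inequality gives $u(w')\ge v(w)+\bar q-D(w')$ for every $w'$, including $w'=w$. Therefore
$$r(w'):=v(w)+\bar q-u(w')\le\min\{D(w'),\,u(w)-u(w')\}.$$

Let $A(r)=\operatorname{sign}(r)(1-e^{-|r|})$, which is odd and increasing. We have $e^r=1+A(r)$ for $r\le0$, and $e^r=1+A(r)+2\cosh r-2$ for $r>0$. Also $2\cosh r-2\le1.1\,r^2$ on $[0,1]$. It follows that
$$e^{r(w')}\le1+A\big(u(w)-u(w')\big)+1.1\,D(w')^2 .$$
Set $m(w)=1+\mathbb EA(u(w)-u(W))$, so that $m(w)\ge e^{-1}>1.1/3$. Averaging over $w'$ gives
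$$e^{v(w)+\bar q}\,\mathbb Ee^{-u(W)}\le m(w)+\tfrac{1.1}3\bar q\le m(w)(1+\bar q)\le m(w)e^{\bar q}.$$
Cancel $e^{\bar q}$ and average over $w$. Since $A$ is odd, $\mathbb Em(W)=1$, which proves the claim. ∎

**Lemma 13.** *Let $\Phi$ be convex and non-decreasing. Let $a,h_1,\dots,h_n$ be bounded functions on a set $T$. Let each $\phi_i$ vanish at $0$ and be $1$-Lipschitz on an interval containing $0$ and the range of $h_i$. Then*
$$\mathbb E\,\Phi\Big(\sup_T\big\{a+\textstyle\sum_i\zeta_i\phi_i(h_i)\big\}\Big)\le\mathbb E\,\Phi\Big(\displaystyle\sup_T\big\{a+\textstyle\sum_i\zeta_ih_i\big\}\Big).$$

*Proof.* By conditioning on the other signs, it suffices to treat $n=1$. Let $V_\pm=\sup(a\pm\phi(h))$ and $V'_\pm=\sup(a\pm h)$. Since $|\phi(h)|\le|h|$, we have $\max\{V_+,V_-\}\le\max\{V'_+,V'_-\}$. Moreover,
$$V_++V_-\le\sup_{t,t'}\{a(t)+a(t')+|h(t)-h(t')|\}=V_+'+V_-'.$$
So $(V_+,V_-)$ is weakly majorized by $(V'_+,V'_-)$, and hence $\Phi(V_+)+\Phi(V_-)\le\Phi(V_+')+\Phi(V_-')$. ∎

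### A.4 Proof of Theorem 4

Let $\eta=\theta/48$ and $h_i=h_\rho(X_i)$. By linearity in $\rho$,
$$\sup_{\rho\in\Delta}\Big\{\sum_i\zeta_ih_i-b_\rho\Big\}=G_j,$$
with $G_j$ as in Section A.1. Theorem 1 gives $\mathbb Ee^{-\eta G_j}\ge\pi_j$. For approximate prices, the lower bound is $e^{-\eta B}\pi_j/2\ge\pi_j/3$.

Apply Lemma 12 with $W_i=(\zeta_i,X_i)$, functions $\eta\zeta_ih_i$ and offsets $\eta b_\rho$. This is allowed because $2B\eta\le\frac12$. As index sets, take finite sets that contain the vertices and increase to a dense subset of $\Delta$. Continuity in $\rho$ and monotone convergence give
$$\mathbb E\exp\Big(\eta\sup_\rho\Big\{\sum_i\zeta_ih_i-3\eta\sum_ih_i^2-3\eta n\|h_\rho\|^2-b_\rho\Big\}\Big)\le\frac1{\pi_j}. \tag{3}$$

Let $\tilde\psi(t,x,y)=\psi(t,x,y)-12\eta t^2$. It vanishes at $t=0$, and it is $4$-Lipschitz on $[-2B,2B]$ since $48\eta B\le1$. Using primes for an independent copy of the sample, we can write
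$$U=\sup_\rho\mathbb E'\Big[\sum_i(\tilde\psi_i'-\tilde\psi_i)-12\eta\sum_i(h_i'^2+h_i^2)-24\eta n\|h_\rho\|^2-8b_\rho\Big].$$

By Jensen's inequality, removing $\mathbb E'$ can only increase the exponential moment. Exchanging the $i$-th observation with its copy preserves the joint law and the quadratic terms. We may therefore multiply $\tilde\psi_i'-\tilde\psi_i$ by $\zeta_i$. The resulting process is the average of two processes with the same law, so convexity yields
$$\mathbb Ee^{\eta U/8}\le\mathbb E\exp\Big(\frac\eta8\sup_\rho\Big\{2\sum_i\zeta_i\tilde\psi_i-24\eta\sum_ih_i^2-24\eta n\|h_\rho\|^2-8b_\rho\Big\}\Big).$$

Condition on the sample and apply Lemma 13 with $\phi_i=\tilde\psi(\cdot,X_i,Y_i)/4$. This replaces $2\sum_i\zeta_i\tilde\psi_i$ by $8\sum_i\zeta_ih_i$, which gives the left side of (3). Finally, $\eta/8=\theta/384$. ∎

## Appendix B. Proofs of the upper bounds

By Markov's and Jensen's inequalities, Theorem 4 implies
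$$\mathbb P\Big(U>\frac{384}\theta\log\frac1{\pi_j\delta}\Big)\le\delta,\qquad\mathbb EU\le\frac{384}\theta\log\frac1{\pi_j}. \tag{4}$$
In the next two proofs, $j$ is the deterministic index that minimizes the stated bound.

### B.1 Proof of Theorem 5

Take
$$\psi(t,x,y)=2|f_j(x)+t-y|-2|f_j(x)+t/2-y|,$$
which is $3$-Lipschitz and vanishes at $0$. Comparing $\hat\rho$ with the midpoint $(\hat\rho+e_j)/2$ in (1) gives
$$\sum_i\psi_i(\hat\rho)+8b_{\hat\rho}\le0 .$$

By the density assumption, $t\mapsto\mathbb E[|t-Y_i|-|Y_i|\mid X_i]-pt^2$ is convex on $[-B,B]$. Hence, for every $\rho$,
$$\frac1n\sum_i\mathbb E\psi_i(\rho)=2\mathcal E(f_\rho)-2\mathcal E\Big(\frac{f_\rho+f_j}2\Big)\ge\mathcal E(f_\rho)-\mathcal E(f_j)+\frac p2\|h_\rho\|^2 .$$

Choose $\theta=p/2$, which is allowed because $2Bp\le1$. The two inequalities give $n(\mathcal E(\hat f)-\mathcal E(f_j))\le U$. Now apply (4). ∎

### B.2 Proof of Theorem 6

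Symmetry turns the conditional regret into a second difference, as in Steinwart (2007) and Mao, Mohri and Zhong (2024). Conditionally on $X_i$,
$$\mathbb E\big[|\xi_i-t|-|\xi_i|\big]=\mathbb E\Big[\frac{|\xi_i+t|+|\xi_i-t|}2-|\xi_i|\Big]=\mathbb E(|t|-|\xi_i|)_+=\int_0^{|t|}\mathbb P(|\xi_i|\le u)\,du .$$
Thus every $f$ bounded by $B$ satisfies
$$\frac1{2s}\|f-\mu\|^2\le\mathcal E(f)-\mathcal E(\mu)\le\frac\kappa{2s}\|f-\mu\|^2. \tag{5}$$

Take $\psi(t,x,y)=|f_j(x)+t-y|-|f_j(x)-y|$ and $\theta=1/(8s)$, which is allowed because $s\ge2B$. Comparing $\hat\rho$ with $e_j$ in (1) gives $\sum_i\psi_i(\hat\rho)+8b_{\hat\rho}\le0$. Therefore
$$\mathcal E(\hat f)-\mathcal E(f_j)\le\theta\|\hat f-f_j\|^2+\frac Un\le\frac{\|\hat f-\mu\|^2+\|f_j-\mu\|^2}{4s}+\frac Un .$$
Together with (5), this yields
$$\|\hat f-\mu\|^2\le(2\kappa+1)\|f_j-\mu\|^2+\frac{4sU}n.$$
Now apply (4). ∎

### B.3 Proof of Corollary 8

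For each $k$, choose $\epsilon_k$ attaining $r_n(\mathcal H_k)$ to within $1/n$, and a minimal $\epsilon_k$-net of size $N_k$. Give each of its elements weight $1/(k(k+1)N_k)$. These weights sum to at most $1$, so normalizing only increases them.

Run the priced mechanism on the list of all net elements. The $k$-th net contains a function at distance at most $\epsilon_k+\inf_{f\in\mathcal H_k}\|f-\mu\|$ from $\mu$. The claim follows from Theorems 3 and 6. ∎

### B.4 Proof of Theorem 9

Write $r_n=r_n(\mathcal H)$. Total boundedness gives $r_n\to0$, and richness gives $r_n\ge(\log2)/n$ for large $n$. Corollary 8 therefore provides a mechanism with risk at most $Cr_n$.

For the lower bound we use the argument of Yang and Barron (1999). Let
$$\epsilon^2=r_n\min\{1/2,\ \sigma^2/4\},\qquad H=\log N(\mathcal H,\epsilon).$$
The definition of $r_n$ gives $H\ge nr_n/2$, and richness gives $H\to\infty$.

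A maximal $(\epsilon/a)$-separated subset of $\mathcal H$ has at least $e^{2H}$ elements. At least $e^H$ of them lie in one ball of radius $\epsilon$. The law of the sample under each of these has Kullback–Leibler divergence at most $n\epsilon^2/(2\sigma^2)\le H/4$ from the law under the center of the ball.

By Fano's inequality, every test among them errs with average probability at least $1-(H/4+\log2)/H$, which exceeds $1/2$ for large $n$. The minimax risk is therefore at least $\epsilon^2/(8a^2)$. ∎

### B.5 Proof of Corollary 10

Let $f_1,\dots,f_M$ be a supremum-norm $\epsilon$-net attaining $r_n^\infty(\mathcal H)$ to within $1/n$. Run the priced mechanism with the uniform prior, treating the observed features as a fixed design. Let $P_n$ be their empirical measure. Theorem 6, applied conditionally on the features, gives
$$\mathbb E\,P_n(\hat f-\mu)^2\le C\big(\epsilon^2+(\log M)/n\big).$$

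Put $g_k=(f_k-\mu)^2\le4B^2$ and $V=\max_k(Pg_k-2P_ng_k)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{n(Pg_k-2P_ng_k)}{8B^2}\Big)\le1.$$
Hence $\mathbb EV\le8B^2(\log M)/n$.

By convexity $\hat f\in\mathcal H$, so $\hat f$ is uniformly within $\epsilon$ of some $f_k$. It follows that
$$P(\hat f-\mu)^2\le2\epsilon^2+2V+4P_ng_k\le10\epsilon^2+2V+8P_n(\hat f-\mu)^2 .$$
Take expectations and use $2B\le s$. ∎

## Appendix C. Proofs of the negative results

### C.1 Proof of Theorem 7

Fix the reports $y_{-i}$, and let $F(t)$ be the prediction that agent $i$ receives when she reports $t$. We claim that
$$F(t')\ge B/2\ \text{ for some }t'\quad\Longrightarrow\quad F(t)\ge\min\{t,B/2\}\ \text{ for all }t. \tag{6}$$
Otherwise $F(t)<t$ and $F(t)<F(t')$ for some $t$. Some single-peaked preference with peak $t$ then strictly prefers $F(t')$ to $F(t)$, contradicting strategyproofness.

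Let $E_i$ be the event $F(B/2)\ge B/2$, which depends only on $y_{-i}$. By (6), the prediction is at least $\min\{y_i,B/2\}$ on $E_i$, and it is below $B/2$ outside $E_i$.

Let $q_i$ be the probability of $E_i$ when the support of $\mu$ among the other points is a uniform set of size $k-1$. Let $\bar q$ be the average of the $q_i$. We consider two priors on $\mu$.

- *The support is uniform of size $k$.* Given that it contains $i$, the event $E_i$ has probability $q_i$. The expected total squared error is thus at least $k(1-\bar q)B^2/4$.
- *The support is uniform of size $k-1$.* Given that it omits $i$, the event $E_i$ again has probability $q_i$. Independently, $y_i\ge\sigma$ with probability at least $1/7$. The expected total squared error is thus at least $(n-k+1)\bar q\sigma^2/7\ge k\bar qB^2/4$.

One of these two quantities is at least $kB^2/8$. To finish, divide by $n$ and use $\log|\mathcal F|\le k\log(en/k)\le2k\log(3B/\sigma)$. ∎

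### C.2 Proof of Theorem 11

The construction is in the spirit of Chatterjee's (2014) example for least squares. Identify functions on $n$ distinct points with vectors. Let $a=n^{-1/2}$ and $b=n^{-1/4}$, and set
$$\mathcal H=\{tz:\ t\in[0,1],\ z\in[b-a,b+a]^n\}.$$
This set is convex. Each of its elements is within $a$ of a constant vector in $\mathcal H$. Thus $N(\mathcal H,2a)\le n$, and $r_n(\mathcal H)=O((\log n)/n)$.

Let $L(v)=\sum_i(|y_i-v_i|-|y_i|)$, and let $z_i^*$ be the projection of $y_i$ onto $[b-a,b+a]$. The terms of $L(z^*)$ are independent and bounded in absolute value by $2b$. The Gaussian density is at most $0.4$ and $b^2=a$, so for large $n$ each term has mean
$$\mathbb E|y_i-b|-\mathbb E|y_i|-\mathbb E\min\{|y_i-b|,a\}\le0.4b^2-a(1-0.8a)\le-a/2.$$

By Chebyshev's inequality, with probability $1-O(n^{-1/2})$ we have both
$$L(z^*)\le-an/4\qquad\text{and}\qquad b\,\Big|\sum_i\operatorname{sign}(y_i)\Big|\le an.$$
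On this event, every $tz\in\mathcal H$ satisfies
$$L(tz)\ge-t\sum_i\operatorname{sign}(y_i)z_i\ge-2t\,an .$$
Every minimizer therefore has $t\ge1/8$, and all its coordinates are at least $(b-a)/8$. Its squared error is $\Omega(b^2)=\Omega(n^{-1/2})$. ∎
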